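# No Free Lunch in the Choice of Test Cases: A Sharp Budget Threshold for Coevolution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coevolution admits free lunches, but the known examples do not say which ability of an algorithm earns them. We answer this question for algorithms that evaluate candidate solutions against test cases and return one candidate. Performance is averaged uniformly over all interaction functions with a fixed finite outcome set. It may be measured by any $[0,1]$-valued metric that ignores the names of individuals.

Suppose there are $n_1$ candidates, $n_2$ tests and $m\ge n_2$ evaluations. We prove that replacing every test an algorithm chooses by a random one changes its performance by at most $(n_1n_2)^{o(1)}\,m/(n_2\sqrt{n_1})$. The algorithm may be fully adaptive.

For pass/fail outcomes and polynomially related population sizes, this bound is attained, up to the $(n_1n_2)^{o(1)}$ factor, whenever $20n_2\le m\le n_2\sqrt{n_1}$. A logarithmic factor above this range, we exhibit a solution concept for which control of the tests raises the success probability from $o(1)$ to $1-o(1)$.

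**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization; F.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Theory

**Keywords:** No Free Lunch, Coevolution, Solution Concept, Test Selection

## 1. INTRODUCTION

The No-Free-Lunch (NFL) theorem [18] fails in coevolution [19]. Service and Tauritz [15] built a framework for studying this failure one solution concept at a time. They asked what causes it, with particular attention to problems in which candidate solutions meet test cases.

An algorithm for such a problem makes two decisions at each step. It decides which candidate deserves another evaluation, as racing methods also do [9]. It also decides which test that candidate should face. The second decision is the reason for evolving a population of tests.

The main contribution of this paper is to determine how much the second decision can be worth. We consider algorithms that return one candidate, judged by any bounded, name-independent metric under the uniform average. For $n$ candidates, $n$ tests and pass/fail outcomes there are three regimes.

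| Budget | Free lunches |
|---|---|
| $m=o(n)$ | Every algorithm is within $o(1)$ of random guessing. |
| $2n\le m\le n^{3/2-\gamma}$, for fixed $\gamma>0$ | Gains of constant size exist, but random tests obtain all of them up to $o(1)$. |
| $m\ge n\lceil\sqrt n\log n\rceil$ | Some solution concept can be solved only by controlling the tests. |

The middle regime is an approximate NFL theorem that holds for all these metrics at once. In it, an algorithm can influence how many tests its candidate passes. Given that number, the candidate is typical in every other name-independent respect.

Section 2 reviews earlier work. Section 3 defines the metrics, and Section 4 defines the algorithms and states the results. Section 5 proves the upper bound and Section 6 the matching lower bound. Section 7 concludes.

## 2. NO-FREE-LUNCH BACKGROUND

### 2.1 Coevolutionary Free Lunches

Wolpert and Macready [19] found free lunches for the maximin solution concept. Service and Tauritz found them for maximization over all test cases [15] and for Pareto coevolution [16], and Service [14] studied solution concepts further. Popovici and Winston [12] and Popovici [10, 11] analyzed free lunches and optimal algorithms for worst-case and expected-utility objectives. Lehre and Lin [7] proved an NFL theorem for Nash equilibria of zero-sum games under a different query model.

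These free-lunch and NFL results concern particular solution concepts. Moreover, the worst-case or expected utility of a candidate depends on its own outcomes alone, and for such metrics the identity of a test is plainly irrelevant under the uniform average. Our concern is with metrics that depend on the entire interaction function, as those of [15] do.

### 2.2 Query Algorithms

Benjamini, Schramm and Wilson [2] showed that an adaptive algorithm can locate a distinguished structure in a random input although each fixed bit is unlikely to be read. We must rule out this behavior for matrices whose rows and columns have no names.

Known lower bounds under graph symmetry concern other tasks, such as finding cliques [1] or deciding monotone properties in the worst case [17]. They do not describe the distribution of a selected vertex.

Our proof borrows four ideas:

- testing an algorithm against a low-degree function, from Schramm and Steif [13];
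- lowering degree by random restriction, as in [8];
- charging a structure at the first time enough of it has been queried, as in [1];
- the good-$\lambda$ method for martingales [4].

## 3. SOLUTION CONCEPTS AND PERFORMANCE

Let $\mathcal C$ be a set of $n_1$ candidates, $\mathcal T$ a set of $n_2$ tests and $\mathcal Y$ a set of $q$ outcomes. Put $n=\max(n_1,n_2)$. We view an interaction function $g:\mathcal C\times\mathcal T\to\mathcal Y$ as a matrix with one row per candidate. Throughout, $g$ is uniformly random and logarithms are natural.

**Definition 3.1 (Anonymous Metric).** *An anonymous metric assigns a value $\Phi(g,c)\in[0,1]$ to each interaction function and candidate, and is unchanged when candidates and tests are renamed.*

A solution concept specifies the solutions in every context, that is, in every pair of subpopulations. Under weak preference [5], $c$ is preferred to $c'$ if each context in which $c'$ is a solution lies strictly inside one in which $c$ is. The preference DAG then has an edge from $c'$ to $c$.

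In [15], performance is a function of the isomorphism class of this DAG with the returned configuration marked. Suppose the configurations are candidates and the solution concept ignores names. Then every such function with values in $[0,1]$ is an anonymous metric. This covers maximin, expected utility and maximization over all test cases. Membership in the Pareto front, or in the support of some optimal mixed strategy, is also an anonymous metric. We assume neither monotonicity nor efficient computability.

**Definition 3.2 (Score).** *The score $\sigma_g(c)$ is the histogram of the outcomes in row $c$. We write $\bar\Phi(\sigma)=\mathbb E[\Phi(g,c)\mid\sigma_g(c)=\sigma]$.*

For pass/fail outcomes the score is the number of tests passed. By anonymity, $\bar\Phi$ does not depend on $c$, and $\bar\Phi(\sigma_g(c))=\mathbb E[\Phi(g,c)\mid\text{row }c]$.

## 4. FRAMEWORK

### 4.1 Algorithm Models

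We use the candidate selection model of [15, 19]. An algorithm $a$ with budget $m$ adaptively evaluates at most $m$ distinct pairs $(c,t)$ and then returns a candidate $a(g)$. It may be randomized and may be designed for the metric.

**Definition 4.1 (Test-Blind Algorithm).** *A test-blind algorithm names only a candidate at each step. A test is drawn uniformly from those this candidate has not yet met, and only the outcome is reported.*

Every algorithm $a$ has a test-blind version $a^\circ$ with the same budget, which simulates $a$ but ignores the test in each request. Equivalently, $a^\circ$ runs $a$ after each row of $g$ has been shuffled independently. The shuffled matrix is uniform and has the same scores. Hence the scores returned by $a$ and $a^\circ$ have the same distribution.

### 4.2 Theorem Statements

**Theorem 4.2 (Only the Score Matters).** *For every $\varepsilon>0$ and $q$ there is a constant $K$ such that, for all $n_1,n_2$, every algorithm $a$ with budget $m$ and every anonymous metric $\Phi$,*

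$$\Big|\mathbb E\,\Phi(g,a(g))-\mathbb E\,\bar\Phi\big(\sigma_g(a(g))\big)\Big|\le\eta:=Kn^{\varepsilon}\,\frac{m+n_2}{n_2\sqrt{n_1}}.$$

**Corollary 4.3 (No Free Lunch in the Choice of Tests).** *Let $a$ and $b$ have budget $m$ and return identically distributed scores. Their expected performances differ by at most $2\eta$ under every anonymous metric. In particular, this holds for $b=a^\circ$.*

*If $a$ and $b$ are also deterministic, there is a bijection $\mathcal F$ of the interaction functions such that, for all but a fraction $2\eta$ of them, $(g,a(g))$ is a renaming of $(\mathcal F(g),b(\mathcal F(g)))$.*

*Proof.* The first statement is Theorem 4.2 applied twice. Taking $\Phi$ to be an indicator shows that the renaming classes of $(g,a(g))$ and $(g,b(g))$ are within total variation distance $2\eta$. Match as many functions as possible within each class, and the rest arbitrarily. □

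Apart from the exceptional fraction, this is the isomorphism condition of [15, Definition 5.2]. One bijection serves for all name-independent solution concepts whose configurations are candidates.

**Corollary 4.4 (Small Budgets).** *If $m\le n_2/2$, every algorithm performs within $\eta+\sqrt{m/(2n_2)}$ of random guessing under every anonymous metric.*

*Proof.* Let $M_c$ be the conditional mean of $\bar\Phi(\sigma_g(c))$ given the run so far, minus its unconditional mean. An evaluation changes only one of these martingales.

Before the evaluation, $\bar\Phi(\sigma_g(c))$ is a symmetric function of at least $n_2/2$ unread entries, with variance at most $1/4$. Its projections on the individual entries are orthogonal and have equal variance. The increment therefore has variance at most $1/(2n_2)$.

At the end of the run, $\mathbb E M_{a(g)}^2\le\sum_c\mathbb E M_c^2\le m/(2n_2)$. Now apply Theorem 4.2. □

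Gains of constant size do appear at budget $2n_2$. With pass/fail outcomes and large populations, returning the better of two fully evaluated candidates raises the expected score quantile from about $1/2$ to about $2/3$.

**Theorem 4.5 (Sharpness).** *Let $q=2$, let $n_1\to\infty$ and let $\log n_1=o(n_2)$.*

1. *Suppose $20n_2\le m\le n_2\sqrt{n_1}$. For large $n_1$ there are an anonymous metric and an algorithm with budget $m$ that outperforms every test-blind algorithm, of any budget, by at least*
$$\frac{m}{50\,n_2\sqrt{n_1}\,\log^2n_1}.$$
2. *There is a name-independent solution concept for which an algorithm with budget $n_2\lceil\sqrt{n_1}\log n_1\rceil$ returns a solution with probability $1-o(1)$. Every test-blind algorithm, of any budget, does so with probability $o(1)$. Success is a function of the marked preference DAG.*

## 5. ANALYSIS

This section proves Theorem 4.2. By symmetry, a randomly renamed algorithm is unlikely to examine any given few rows, columns or cells *on average* over $g$. We need this for almost every fixed $g$. To get it, we expose $g$ in a bounded number of stages. Each stage changes the relevant probabilities by a function of low degree, and the bound from the previous stage limits how much of such a function the algorithm can see.

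### 5.1 Reduction to One Candidate

Precede $a$ by a uniformly random renaming, which changes neither expectation in the theorem. Fix a candidate $c$ and put

$$\rho(g)=\Pr[a(g)=c\mid g],\qquad\rho_0=\mathbb E[\rho\mid\text{row }c].$$

Then $\mathbb E\rho=1/n_1$. By symmetry, the difference in the theorem equals $n_1\mathbb E[(\rho-\rho_0)\Phi(g,c)]$. It suffices to prove

$$n_1\|\rho-\rho_0\|_2\le\eta.\tag{1}$$

The theorem is trivial if $\eta\ge1$. We may therefore assume that $n$ is large, that $n_1\ge n^\varepsilon$, and that $\delta:=(m+n_2)/(n_1n_2)\le n_1^{-1/2}$.

Suppose first that $n_2<n^\varepsilon$, and put $r=m+1$, so that $r/\sqrt{n_1}\le\eta<1$. The algorithm uses at most $r$ rows, counting the one it returns. These may be taken in order from a uniformly random list of $r$ distinct rows.

Given row $c$, the function $(n_1/r)\rho$ is thus a U-statistic of order $r-1$ in the other rows. Its kernel lies in $[0,1]$ and has overall mean $1/r$. The variance of this U-statistic is at most $(r-1)/(n_1-1)$ times that of its kernel [6]. Hence $\|\rho-\rho_0\|_2^2\le r^2/n_1^3$, which gives (1).

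From now on $n_1,n_2\ge n^\varepsilon$. Set

$$p=n^{-\varepsilon/20},\qquad J=p^{-2},\qquad\theta=p^3,\qquad\beta=2\delta/\theta.$$

Then $1/n_1\le\beta\le\theta$ and $J\theta=p$.

**Conventions.** A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. For a number or random variable $X\ge0$ and a number $b$, we write $X\lesssim b$ if, for all fixed $\gamma,A>0$ and all large $n$,

$$\Pr[X>n^\gamma b+n^{-A}]\le n^{-A}.$$

Constants may depend on $\varepsilon$, $q$ and parameters described as fixed or bounded. They never depend on the algorithm. For $X\in[0,1]$, the relation survives conditional expectation, by Markov's inequality. It also survives bounded sums and conditioning on an event of probability $\Omega(1)$.

### 5.2 Blocks and Pinned Lines

A *line* is a row or a column. A *block* is a line or a single cell. A query to a block reveals its *fresh* cells, meaning those not revealed before.

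Before applying the random renaming, convert $a$ into an algorithm that queries blocks:

- Whenever $a$ needs an unrevealed cell, query that cell.
- Once a line $\ell$ contains $\lfloor\theta|\ell|\rfloor$ single-cell queries, query $\ell$.
- At the end, query the returned row if it has not been queried.

Let $\mathcal A$ be the set of queried blocks. Whatever the answers, the following holds.

> **(B)** $\mathcal A$ contains at most a fraction $\beta$ of the rows, a fraction $\beta$ of the columns, a fraction $\beta\theta$ of all single cells, and a fraction $\theta$ of the single cells of any one line.

For a set $\mathcal S$ of blocks, let $V(\mathcal S)$ consist of its lines together with the two lines through each of its single cells. Let $\tau(\mathcal S)$ be the least number of lines such that every block of $\mathcal S$ is contained in one of them. Define

$$w(\mathcal S)=\theta^{|V(\mathcal S)|}(\beta/\theta)^{\tau(\mathcal S)}.$$

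A line has weight $\beta$ and a single cell has weight $\beta\theta$. Since $\tau$ is monotone,

$$w(\mathcal S\cup\mathcal S')\le w(\mathcal S)\,\theta^{|V(\mathcal S')\setminus V(\mathcal S)|}.\tag{2}$$

Let $W_0$ be the set of all cells. Form $W_{s+1}$ by keeping each cell of $W_s$ independently with probability $p$, and put $W_\infty=\emptyset$. These sets are independent of $g$ and of the algorithm's coins.

**Definition 5.1 (Pinning).** *A pinning is a set $P$ of lines, each with a level $s_\ell\in\{0,1,\dots,\infty\}$. The late content $z_\ell$ is obtained from $g|_\ell$ by independently resampling the cells of $\ell\cap W_{s_\ell}$ that lie on no other line of $P$.*

*In the $P$-run, the fresh cells of a query to $\ell\in P$ are answered from $z_\ell$. All other queries are answered from $g$.*

*The data $D$ consist of $g|_\ell$ and $z_\ell$ for $\ell\in P$. The $\sigma$-field $\mathcal H_s^P$ is generated by $D$, all the sets $W_0,W_1,\dots$, and the values of $g$ outside $W_s$.*

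If all levels are $\infty$, the $P$-run is the ordinary run. Late contents are needed only to close the induction. Call $\mathcal S$ *admissible* for $P$ if $V(\mathcal S)\cap P\subseteq\mathcal S$.

**Proposition 5.2 (No Favored Blocks).** *Fix $s$. For every pinning $P$ and admissible $\mathcal S$, both of bounded size, the $P$-run satisfies*

$$\Pr[\mathcal S\subseteq\mathcal A\mid\mathcal H_s^P]\lesssim w(\mathcal S).$$

We will repeatedly *freeze* a bounded set $X$ of cells. A run reveals each cell at most once, so it coincides with a run in which the cells of $X$ have fixed values. The probability of any event about the run is therefore at most the sum of its probabilities under the $q^{|X|}$ fixed assignments.

### 5.3 Level Zero

We prove Proposition 5.2 for $s=0$ by induction on $|P|$. At this level the conditional probability depends only on $D$.

**Step 1: unpinned lines.** The *type* of a line outside $P$ lists the pairs $(g(e),z_\ell(e))$ at its crossings $e$ with the lines $\ell\in P$. A type is *plain* if the two entries of each pair agree.

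Types of different lines are independent, and each plain type has probability at least $q^{-2|P|}$. Except with negligible probability, $D$ is therefore *regular*: each plain type is carried by at least a fraction $q^{-2|P|}/2$ of the rows or columns, as appropriate.

Put $P_0=\mathcal S\cap P$ and $V=V(\mathcal S)\setminus P$. Freeze the crossings of $V$ with $P$. This replaces $D$ by boundedly many data $D'$ in which all lines of $V$ are plain. Each $D'$ is distributed as $D$ conditioned on an event of probability $\Omega(1)$.

Consider all maps $\varphi$ on $V$ that send rows to rows and columns to columns, extended by the identity on $P$. For regular data, a constant fraction of them are type-preserving injections into the lines outside $P$. Because of the random renaming, all of these give the same value of $\Pr[\varphi(\mathcal S)\subseteq\mathcal A\mid D']$.

For any fixed $\mathcal A$, the fraction of maps with $\varphi(\mathcal S\setminus P_0)\subseteq\mathcal A$ is at most $w(\mathcal S)\beta^{-|P_0|}$. To see this, use (B) and place the lines of $V$ in three groups.

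1. Each of the $i$ lines in $\mathcal S\setminus P_0$ costs a factor $\beta$.
2. Among the single cells of $\mathcal S$ that lie on no line of $\mathcal S$, take a largest set with no two on a common line. Let its size be $j$. By admissibility these cells lie on no line of $P$. Each places two lines at cost $\beta\theta$.
3. Every remaining line of $V$ shares a single cell of $\mathcal S$ with a line already placed or pinned. It costs $\theta$.

König's theorem gives $\tau(\mathcal S)=|P_0|+i+j$, and the count follows. Averaging over $\varphi$ yields

$$\Pr[\mathcal S\subseteq\mathcal A\mid D']\le O\big(w(\mathcal S)\beta^{-|P_0|}\big)\,\Pr[P_0\subseteq\mathcal A\mid D'].$$

This settles the case $P_0=\emptyset$, including the base of the induction. It remains to show that $\Pr[P_0\subseteq\mathcal A\mid D]\lesssim\beta^{|P_0|}$.

**Step 2: pinned lines.** For $u\in P_0$, let $E_u$ be the event that all lines of $P_0$ are queried, with $u$ last. Suppose $u$ is a row; columns are treated in the same way. Stop the run when it asks for $u$, so that $z_u$ is never used.

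Let $D^-$ be the data on $P\setminus\{u\}$. It is distributed as the data of that smaller pinning, conditioned on $u$ being plain. The induction hypothesis gives

$$\Pr[E_u\mid D^-]\lesssim\beta^{|P_0|}.\tag{3}$$

We must show that conditioning on the rest of row $u$ changes little. Divide the unpinned columns into $O(1)$ classes $\Gamma$ by their types in $D^-$. Let $d_\Gamma$ count the cells of $u$ in class $\Gamma$ that are revealed before the stop.

By (B), at most $2\theta n_2$ cells of $u$ are revealed. Fix $k$. For regular $D$, the freezing and averaging of Step 1 show that any $k$ given cells of $u$ in unpinned columns are all revealed with probability $O(\theta^k)$. The $k$-th factorial moment of $d_\Gamma$ is thus $O((\theta|\Gamma|)^k)$, and

$$\Pr\big[d_\Gamma>\sqrt\theta\,|\Gamma|+k\mid D\big]=O(\theta^{k/2}).\tag{4}$$

Now describe the matrix in the algorithm's own names. Condition on its internal coins, the positions of the pinned lines, the late contents other than $z_u$, and all entries except those of $u$ in unpinned columns. Given $D$, the remaining entries are in uniformly random order within each class. Revealing them amounts to drawing without replacement from one urn per class. Given only $D^-$, the draws are independent and uniform.

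Abort the run before a draw from $\Gamma$ in either of two cases:

- the draw would make $d_\Gamma$ exceed $\sqrt\theta\,|\Gamma|+k$;
- some outcome's frequency in the remaining urn differs from $1/q$ by more than $|\Gamma|^{-1/2}\log n$.

The second case has negligible probability, averaged over $D$. It is impossible if $|\Gamma|\le\log^2n$. Otherwise at least half of the urn remains, and we apply Hoeffding's inequality to each such suffix of its drawing order.

Let $\Lambda$ be the likelihood ratio of the aborted run under the urn law, relative to the independent law. It is a product of factors $1+\zeta$, one per draw. Under the independent law, each $\zeta$ has conditional mean zero and satisfies $|\zeta|\le q\min(1,|\Gamma|^{-1/2}\log n)$. Under that law, for each fixed $r\ge2$,

$$\mathbb E\Lambda^r\le\exp O\Big(\sum_\Gamma(\sqrt\theta\,|\Gamma|+k)\min\big(1,\log^2n/|\Gamma|\big)\Big)=O(1).$$

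By Hölder's inequality,

$$\Pr[E_u\mid D]\le O\big(\Pr[E_u\mid D^-]^{1-1/r}\big)+\Pr[\text{abort}\mid D].$$

Since $r$ and $k$ are arbitrary, (3) and (4) give $\Pr[E_u\mid D]\lesssim\beta^{|P_0|}$. Summing over $u$ completes level zero.

### 5.4 A Martingale Inequality

**Lemma 5.3 (Adaptive Sums).** *A procedure with independent coins adaptively reads distinct members of a finite family of independent, finite-valued variables $y_B$. Let $\mathcal A$ be the set of indices read.*

*For each sequence $\mathbf B$ of $i$ distinct indices, let $\kappa_{\mathbf B}(y_{\mathbf B})$ have mean zero in each argument. Let $Z$ be the sum of $\kappa_{\mathbf B}$ over all length-$i$ subsequences of the reading order.*

*Let $h\in[0,1]$ be a function of the coins and the variables. Suppose that $\mathbb E[h\mathbf 1_{\mathbf B\subseteq\mathcal A}\mid y_{\mathbf B}]\le\lambda_{\mathbf B}$ for all $\mathbf B$, where the $\lambda_{\mathbf B}$ are constants. Then, for $L\ge4$,*

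$$\mathbb E[hZ^2]\le(8L)^i\sum_{\mathbf B}\big(\lambda_{\mathbf B}+ie^{-L/8}\big)\,\mathbb E\kappa_{\mathbf B}^2.$$

*Proof.* We use induction on $i$, the case $i=0$ being immediate.

For $i\ge1$, the partial sums $Z_t$ after $t$ reads form a martingale starting at zero. Let $d_t$ be its increments, and put $Q=\sum_t(d_t^2+\mathbb E[d_t^2\mid\text{past}])$. Bercu and Touati [3, Theorem 2.1] prove that every square-integrable martingale starting at zero satisfies

$$\Pr[|Z|\ge x,\ Q\le v]\le2e^{-x^2/(2v)}\qquad(x,v>0).$$

Suppose that $|Z|>2x$ and $Q\le x^2/L$. When $|Z_t|$ first exceeds $x$ it is at most $3x/2$, so the martingale must later move by $x/2$. Applying the inequality from that time gives

$$\Pr[|Z|>2x,\ LQ\le x^2]\le2e^{-L/8}\Pr[\max_t|Z_t|>x].$$

Integrate with respect to $x^2$ and use Doob's inequality. This gives $\mathbb E(Z^2/4-LQ)_+\le8e^{-L/8}\mathbb EZ^2$, and hence

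$$\mathbb E[hZ^2]\le4L\,\mathbb E[hQ]+32e^{-L/8}\,\mathbb EZ^2.\tag{5}$$

Let $Z_{B,y}$ be the sum of order $i-1$ with kernels $\kappa_{(\mathbf B',B)}(\cdot,y)$, for the procedure stopped when it asks for $B$. For fixed $y$ it does not involve $y_B$. Reading $B$ produces the increment $Z_{B,y_B}$. Induction therefore gives $\mathbb EZ^2\le\sum_{\mathbf B}\mathbb E\kappa_{\mathbf B}^2$. Also,

$$Q=\sum_{B\in\mathcal A}\big(Z_{B,y_B}^2+\mathbb E_yZ_{B,y}^2\big),$$

where $y$ is an independent copy of $y_B$.

For each $B$, condition on $y_B$ and apply the induction hypothesis to both terms, with weight $h\mathbf 1_{B\in\mathcal A}$. We obtain

$$\mathbb E[hQ]\le2(8L)^{i-1}\sum_{\mathbf B}\big(\lambda_{\mathbf B}+(i-1)e^{-L/8}\big)\mathbb E\kappa_{\mathbf B}^2.$$

Substitute this in (5) and use $32\le(8L)^i$. □

### 5.5 From One Level to the Next

Fix $s$ and a bounded pinning $P$, and write $\mathcal H=\mathcal H_s^P$. Let $W$ consist of the cells of $W_s$ on no line of $P$. Given $\mathcal H$, the array $x=g|_W$ is uniform.

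Conditionally on $\mathcal H$, a function $f$ of $\mathcal H$ and $x$ has the orthogonal Hoeffding decomposition $f=\sum_{U\subseteq W}f_U$. The component $f_U$ depends only on the cells of $U$ and has mean zero in each of them. Call $f$ *smooth* if $|f|\le1$ and $\mathbb E\sum_{|U|>J}f_U^2$ is negligible.

**Lemma 5.4 (Smoothness).** *Let $F\in[0,1]$ be a function of $g$ and $D$, and let $\psi=\mathbb E[F\mid\mathcal H_{s+1}^P]$. Then $\psi^j$ is smooth for every fixed integer $j\ge1$.*

*Proof.* The function $\psi$ is the sum of those $F_U$ with $U\cap W_{s+1}=\emptyset$. Given $W$, $g$ and $D$, each $U$ survives with probability $(1-p)^{|U|}$.

Identify $\mathcal Y$ with $\mathbb Z_q$. Let $v$ be a random array on $W$ whose entries are independently uniform with probability $1/J$ and zero otherwise. Put $\Delta_vf(x)=f(x)-f(x+v)$. For independent copies $v_1,\dots,v_k$, expansion in characters gives

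$$\mathbb E(\Delta_{v_1}\cdots\Delta_{v_k}f)^2=\mathbb E\sum_U\big(2-2(1-1/J)^{|U|}\big)^kf_U^2.\tag{6}$$

For $f=\psi$ this is at most $\max_{t\ge0}(2t/J)^ke^{-pt}=O(p^k)$.

By the product rule, a $jk$-fold difference of $\psi^j$ is a sum of $O(1)$ products of $j$ translated differences of $\psi$. In each product all factors are bounded, and one has order at least $k$. The mean square is therefore $O(p^k)$.

The multiplier in (6) is at least $1$ when $|U|>J$. Thus $\mathbb E\sum_{|U|>J}(\psi^j)_U^2=O(p^k)$ for every $k$. □

A query *hits* $U$ if one of its fresh cells lies in $U$. Let $f^{(i)}$ be the sum of $f_U$ over the sets $U$ hit by exactly $i$ queries of the $P$-run.

**Lemma 5.5 (Few Hits).** *Assume Proposition 5.2 at level $s$, and let $f$ be smooth. For every bounded admissible $\mathcal S$,*

$$\mathbb E[\mathbf 1_{\mathcal S\subseteq\mathcal A}f^2]\lesssim w(\mathcal S)\,\mathbb Ef^2.\tag{7}$$

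*If $P$ consists of the single row $c$, then also*

$$\mathbb E[\mathbf 1_{c\in\mathcal A}(f-f^{(0)})^2]\lesssim J\beta^2\,\mathbb Ef^2.\tag{8}$$

*Proof.* **Step 1: independent blocks.** Condition on $\mathcal H$. Give every block $B$ that meets $W$ its own independent uniform array $y_B$ on $B\cap W$. Let $\xi$ be a further independent uniform array on $W$.

When $B$ is queried, answer its fresh cells in $W$ from $y_B$. Define $x$ by these answers, and by $\xi$ on the cells never revealed. Then $x$ is uniform and independent of the coins, and the run is the $P$-run on $x$.

We claim that every bounded sequence $\mathbf B$ of distinct blocks meeting $W$ satisfies

$$\Pr[\mathcal S\cup\mathbf B\subseteq\mathcal A\mid\mathcal H,y_{\mathbf B}]\lesssim w(\mathcal S\cup\mathbf B).\tag{9}$$

Let $P'$ consist of $P$ and the lines of $\mathbf B$, the latter with level $s$. The single cells of $\mathbf B$ lie on no line of $P$, so $\mathcal S\cup\mathbf B$ is admissible for $P'$.

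Given $\mathcal H$ and $y_{\mathbf B}$, we may answer all queries outside $\mathbf B$ from one new uniform array on $W$. Regard this array as $g|_W$. For each line $\ell$ of $\mathbf B$, regard $y_\ell$ as the resampled part of $z_\ell$. The result is the $P'$-run, except on a bounded set $X$ consisting of the single cells of $\mathbf B$ and the crossings of lines of $P'$.

Freeze $X$. In a true $P'$-run whose entries on $X$ are drawn afresh, those entries take any prescribed frozen values with probability $\Omega(1)$. Away from $X$, both $\mathcal H$ and $y_{\mathbf B}$ are determined by $\mathcal H_s^{P'}$. The left side of (9) is therefore at most a constant times a conditional expectation of $\Pr[\mathcal S\cup\mathbf B\subseteq\mathcal A\mid\mathcal H_s^{P'}]$. Proposition 5.2 at level $s$ proves the claim.

**Step 2: a fixed number of hits.** Say that $U$ *fits* $\mathbf B=(B_1,\dots,B_i)$ if it meets $B_j\setminus(B_1\cup\dots\cup B_{j-1})$ for every $j$. Let $x^{\mathbf B}$ take each cell from $y_{B_j}$ for the first $B_j$ containing it, and from $\xi$ if there is none. Put

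$$\kappa_{\mathbf B}=\sum_{U\text{ fits }\mathbf B}f_U(x^{\mathbf B}).$$

This kernel has mean zero in each $y_{B_j}$. It arises from $f$ by subtracting a partial average $i$ times, so $|\kappa_{\mathbf B}|\le2^i$. Let $Z$ be the corresponding sum in Lemma 5.3.

Given $\mathcal H$, the coins and $x$, the entries of the arrays that were not used to define $x$ remain independent and uniform. So $f_U(x^{\mathbf B})$ has conditional mean $f_U(x)$ if it involves only used entries, and zero otherwise. For a subsequence $\mathbf B$ of the queries, $U$ fits $\mathbf B$ and involves only used entries exactly when $\mathbf B$ lists the queries that hit $U$. Hence

$$f^{(i)}=\mathbb E[Z\mid\mathcal H,\text{coins},x].$$

Fix $\gamma>0$. Let $G$ be the event that the left side of (9) is at most $n^\gamma w(\mathcal S\cup\mathbf B)$ for all $\mathbf B$ of length $i$. There are polynomially many such sequences, so $G$ fails with negligible probability. Also $|Z|\le n^{O(1)}$.

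Apply Lemma 5.3 conditionally on $\mathcal H$ and $\xi$, with $h=\mathbf 1_G\mathbf 1_{\mathcal S\subseteq\mathcal A}$ and $L=\log^2n$. Jensen's inequality, orthogonality and smoothness give

$$\mathbb E\big[\mathbf 1_{\mathcal S\subseteq\mathcal A}(f^{(i)})^2\big]\lesssim\mathbb E\sum_{|U|\le J}f_U^2\sum_{\substack{|\mathbf B|=i\\U\text{ fits }\mathbf B}}w(\mathcal S\cup\mathbf B).\tag{10}$$

If $U$ fits $\mathbf B$, then $V(\mathbf B)$ lies among the at most $2J$ lines through $U$. There are thus $O(J^j)$ such sequences with $|V(\mathbf B)\setminus V(\mathcal S)|=j$. By (2) and $J\theta=p$, the inner sum in (10) has the following bounds.

- It is always $O(w(\mathcal S))$.
- If $P=\mathcal S=\{c\}$ and $i\ge1$, then $j\ge1$ and $\tau(\mathcal S\cup\mathbf B)\ge2$. Each term is at most $\beta^2\theta^{j-1}$, so the sum is $O(J\beta^2)$.
- If $\mathcal S=\emptyset$, then $j\ge\sqrt i$, because $j$ lines support at most $j^2$ blocks. The sum is $O(p^{\sqrt i})$.

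**Step 3: many hits.** Fix $k$ and write

$$f-\sum_{i\le k}f^{(i)}=\sum_tR_t,$$

where $R_t$ collects the sets $U$ whose $(k+1)$-th hit is the $t$-th query. There are at most $3n^2$ queries.

Let $f_t^{(k)}$ denote $f^{(k)}$ for the run cut off after $t-1$ queries. Given the coins and the history up to that point, $R_t$ equals $f_t^{(k)}$ minus its average over the fresh cells of the next query. Therefore $\mathbb ER_t^2\le\mathbb E(f_t^{(k)})^2$.

The shortened run queries a subset of $\mathcal A$, so (9) and (10) hold for it too. Taking $\mathcal S=\emptyset$ gives $\mathbb ER_t^2\lesssim p^{\sqrt k}$, uniformly in $t$. Thus

$$\mathbb E\Big(\sum_tR_t\Big)^2\lesssim n^4p^{\sqrt k}.$$

Given any $A$, a large fixed $k$ makes this $O(n^{-A})$. The first two bounds of Step 2, summed over $i\le k$, now give (7) and (8). □

*Proof of Proposition 5.2.* Level zero was proved in Section 5.3. Assume level $s$, and let $\psi=\Pr[\mathcal S\subseteq\mathcal A\mid\mathcal H_{s+1}^P]$. By Lemma 5.4 we may apply (7) to $f=\psi^j$:

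$$\mathbb E\psi^{2j+1}=\mathbb E[\mathbf 1_{\mathcal S\subseteq\mathcal A}\psi^{2j}]\lesssim w(\mathcal S)\,\mathbb E\psi^{2j}\le w(\mathcal S)\,(\mathbb E\psi^{2j+1})^{2j/(2j+1)}.$$

Hence $\|\psi\|_{2j+1}\lesssim w(\mathcal S)$ for every fixed $j$. Markov's inequality with large $j$ gives $\psi\lesssim w(\mathcal S)$. □

### 5.6 Proof of Theorem 4.2

Pin the row $c$ with level $\infty$, so that the $P$-run is the ordinary run. Put $\rho_s=\mathbb E[\rho\mid\mathcal H_s^P]$, which agrees with our earlier $\rho_0$. By Lemma 5.4, $f=\rho_{s+1}-\rho_s$ is smooth. Also $f_\emptyset=0$.

Every component of $f^{(0)}$ depends only on unrevealed cells. Thus $f^{(0)}$ has mean zero given $\mathcal H_s^P$ and the run, and

$$\mathbb Ef^2=\mathbb E[\rho f]=\mathbb E\big[\mathbf 1_{a(g)=c}(f-f^{(0)})\big].$$

The event $a(g)=c$ has probability $1/n_1$ and implies $c\in\mathcal A$. By Cauchy–Schwarz and (8),

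$$(\mathbb Ef^2)^2\lesssim\frac{J\beta^2}{n_1}\,\mathbb Ef^2,\qquad\text{so}\qquad\|\rho_{s+1}-\rho_s\|_2^2\lesssim\frac{J\beta^2}{n_1}.$$

Take $s=\lceil120/\varepsilon\rceil$. Except with probability $n^2p^s\le n^{-4}$, the set $W_s$ is empty and $\rho_s=\rho$. Since $J\beta^2/n_1\ge n^{-3}$, summing the increments gives

$$n_1\|\rho-\rho_0\|_2\lesssim\beta\sqrt{Jn_1}=2n^{\varepsilon/5}\,\frac{m+n_2}{n_2\sqrt{n_1}}.$$

This proves (1) and the theorem. □

## 6. FREE LUNCHES FROM THE CHOICE OF TESTS

We now prove Theorem 4.5. The examples reward a candidate for being unusually complementary to another. Detecting this requires running both on the same tests.

### 6.1 Partners

Let $X(c,c')$ count the tests that $c$ passes and $c'$ fails. Given the two scores, $X$ is hypergeometric. Let $G(j)$ be its conditional probability of being at least $j$. Call distinct candidates *$\alpha$-partners* if $G(X(c,c'))\le\alpha$. The relation is symmetric, since the scores determine $X(c,c')-X(c',c)$.

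Condition on all scores. Let $\pi(c,c')\le\alpha$ be the probability that $c$ and $c'$ are partners. Given also row $c$, its partnerships are independent, and their probabilities are still $\pi(c,c')$. In particular, the partnership events of distinct pairs are pairwise independent.

Except with probability $n_1^{-\omega(1)}$, every candidate passes between $0.49n_2$ and $0.51n_2$ tests. In that case, for $n_1^{-2}\le\alpha<1$ and large $n_1$,

$$\pi(c,c')\ge\alpha/4.\tag{11}$$

To see this, suppose $c$ passes $u$ tests and $c'$ fails $v$. For $j\le0.3n_2$ in the support of $X$,

$$\frac{\Pr[X=j+1]}{\Pr[X=j]}=\frac{(u-j)(v-j)}{(j+1)(n_2-u-v+j+1)}\ge\frac13.$$

Also $G(\lfloor0.3n_2\rfloor)\le e^{-\Omega(n_2)}<\alpha$. The least $j$ with $G(j)\le\alpha$ therefore satisfies $\alpha<G(j-1)\le4G(j)$, which is (11).

For such scores, the second moment method shows that any $h$ given candidates contain a pair of partners with probability at least

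$$\frac{\mu}{1+\mu},\qquad\text{where }\mu=\frac\alpha4\binom h2.\tag{12}$$

Let $a_h$ evaluate $h$ candidates on every test. It returns one that has a partner among them if possible, and otherwise any of them.

By contrast, the output of a test-blind algorithm is conditionally independent of $g$ given all scores, whatever its budget.

### 6.2 Proof of Theorem 4.5

*Part 1.* Put $h=\lfloor m/n_2\rfloor$ and $\alpha=h^{-2}$, so that $h\ge20$ and $\alpha n_1\ge1$. Let $N(c)$ be the number of partners of $c$. Define

$$Z_c=\frac{N(c)-\sum_{c'\ne c}\pi(c,c')}{\sqrt{\alpha n_1}},\qquad\Phi(g,c)=\frac12+\frac{Z_c}{2\log^2n_1},$$

with $\Phi$ clipped to $[0,1]$. This metric is anonymous. By Bernstein's inequality and a union bound over candidates, clipping changes any algorithm's expected performance by only $n_1^{-\omega(1)}$.

For a test-blind algorithm, the returned value of $Z_c$ has mean zero. For $a_h$, the unread candidates contribute mean zero to the numerator of $Z_c$. By (12), the read candidates contribute at least $1/10-o(1)-h\alpha\ge1/20-o(1)$. The advantage of $a_h$ is therefore at least

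$$\Big(\frac1{40}-o(1)\Big)\frac{h}{\sqrt{n_1}\log^2n_1}.$$

Since $h\ge20m/(21n_2)$, the claim follows.

*Part 2.* In a context with $k\ge2$ candidates, let the solutions be the candidates that have a $1/(k\log k)$-partner, computed within that context. If there are none, or if $k=1$, let every candidate be a solution.

A solution of the full problem is weakly preferred to every non-solution, and nothing is weakly preferred to a solution. The solutions are thus exactly the nodes of the preference DAG with no outgoing edge.

Take $\alpha=1/(n_1\log n_1)$ and $h=\lceil\sqrt{n_1}\log n_1\rceil$. Then $\mu\to\infty$ in (12). With probability $1-o(1)$, partners exist and $a_h$ returns a solution. The candidate returned by a test-blind algorithm has a partner with probability at most $\alpha n_1=1/\log n_1$. It is therefore a solution with probability $o(1)$. □

## 7. CONCLUSIONS & FUTURE WORK

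We have separated two sources of free lunches for algorithms that return one candidate. For pass/fail outcomes and polynomially related populations, allocating evaluations among candidates can yield a constant gain once the budget is of order $n_2$. Choosing their tests can yield one only from a budget of about $n_2\sqrt{n_1}$ onward. Polynomially below that threshold, every algorithm is matched up to $o(1)$ by its own test-blind version, under all anonymous metrics at once.

Our bounds are additive. They leave room for very small exact free lunches, such as that of [15, Theorem 6.1], where both success probabilities are exponentially small. They also concern the uniform average. Below the threshold, any substantial benefit from evolving tests must therefore come from structure in the problem distribution.

Two questions remain. The first is whether the factor $n^\varepsilon$ in Theorem 4.2 can be reduced to a power of $\log n$. The second is where the threshold lies when the returned configuration is a large set or a mixed strategy that is judged as a whole.

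## 8. REFERENCES

[1] R. Alweiss, C. Ben Hamida, X. He and A. Moreira. On the Subgraph Query Problem. arXiv:1911.04413.

[2] I. Benjamini, O. Schramm and D. B. Wilson. Balanced Boolean Functions That Can Be Evaluated So That Every Input Bit Is Unlikely to Be Read. In *Proceedings of STOC*, 2005.

[3] B. Bercu and A. Touati. Exponential Inequalities for Self-Normalized Martingales with Applications. *Annals of Applied Probability*, 18(5):1848–1869, 2008.

[4] D. L. Burkholder. Distribution Function Inequalities for Martingales. *Annals of Probability*, 1(1):19–42, 1973.

[5] S. G. Ficici. Monotonic Solution Concepts in Coevolution. In *Proceedings of GECCO*, pages 499–506, 2005.

[6] W. Hoeffding. A Class of Statistics with Asymptotically Normal Distribution. *Annals of Mathematical Statistics*, 19(3):293–325, 1948.

[7] P. K. Lehre and S. Lin. No Free Lunch Theorem and Black-Box Complexity Analysis for Adversarial Optimisation. In *Proceedings of NeurIPS*, 2024.

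[8] N. Linial, Y. Mansour and N. Nisan. Constant Depth Circuits, Fourier Transform, and Learnability. *Journal of the ACM*, 40(3):607–620, 1993.

[9] O. Maron and A. W. Moore. Hoeffding Races: Accelerating Model Selection Search for Classification and Function Approximation. In *Proceedings of NIPS*, 1993.

[10] E. Popovici. Bridging Supervised Learning and Test-Based Co-optimization. *Journal of Machine Learning Research*, 18:1–39, 2017.

[11] E. Popovici. Co-Optimization Free Lunches: Tractability of Optimal Black-Box Algorithms for Maximizing Expected Utility. *Evolutionary Computation*, 26(1), 2018.

[12] E. Popovici and E. Winston. A Framework for Co-optimization Algorithm Performance and Its Application to Worst-Case Optimization. *Theoretical Computer Science*, 567, 2015.

[13] O. Schramm and J. E. Steif. Quantitative Noise Sensitivity and Exceptional Times for Percolation. *Annals of Mathematics*, 171(2):619–672, 2010.

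[14] T. C. Service. Unbiased Coevolutionary Solution Concepts. In *Proceedings of FOGA*, pages 121–130, 2009.

[15] T. C. Service and D. R. Tauritz. A No-Free-Lunch Framework for Coevolution. In *Proceedings of GECCO*, 2008.

[16] T. C. Service and D. R. Tauritz. Free Lunches in Pareto Coevolution. In *Proceedings of GECCO*, 2009.

[17] X. Sun. An $\Omega(n^{3/2})$ Randomized Query Lower Bound for Monotone Graph Properties. arXiv:2612.06110, 2026.

[18] D. Wolpert and W. Macready. No Free Lunch Theorems for Optimization. *IEEE Transactions on Evolutionary Computation*, 1(1):67–82, 1997.

[19] D. Wolpert and W. Macready. Coevolutionary Free Lunches. *IEEE Transactions on Evolutionary Computation*, 9(6):721–735, 2005.
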